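# Momentum Thresholds for Decoding Signum and Muon

Claude

*Autonomous unpublished manuscript*

## Abstract

Signum and Muon with a fixed momentum coefficient $\beta$ can stall on convex Lipschitz objectives. We ask whether the cause is the update rule or a loss of information. A *decoder* sees only the signs, or the polar factors, of the momentum buffer, and may place its queries anywhere. For Signum, the answer changes at $\beta=1/2$ in every dimension $d\ge2$. The best relative error that decoders can guarantee is $\Theta((1-2\beta)_+)$. For fixed $\beta\ge1/2$, an explicit decoder reaches error $\epsilon$ in $\tilde O(\min\{d\epsilon^{-2},\epsilon^{-5}\})$ steps, and a variant finds Goldstein stationary points of nonconvex objectives. For Muon on $r\times n$ matrices with $2\le r\le n$, the momentum window $1/(1-\beta)$ must be of order $r$. A window of $r+1$ suffices, and this value is exact when $r=2$. If the window is below a constant multiple of $r$, every decoder has relative error at least $1/40$, however long it runs. Diagonal objectives cannot produce this failure, so they are not the worst case for Muon.

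**Keywords:** Signum, Lion, Muon, momentum, nonsmooth optimization, oracle complexity

## 1. Introduction

Signum (Bernstein et al., 2018), Lion (Chen et al., 2023), and Muon (Jordan et al., 2024) average past gradients and then discard the magnitudes of the average. Signum and Lion keep one sign per coordinate, while Muon keeps the polar factor. These operations agree on diagonal matrices, and the counterexamples for Muon cited below all come from this reduction.

Discarding magnitudes is harmful at kinks. Karimireddy et al. (2019) showed this for sign descent. Yu et al. (2026a) gave constrained, deterministic, and stochastic obstructions for Signum, and observed that their deterministic residual is only of order $1-\beta$. Parshakova et al. (2026) ruled out all stepsizes adapted to the gradient history when $\beta<1/2$. The range $\beta\ge1/2$, posed as Open Problem 11 by Yu et al. (2026a), was treated by Lai et al. (2026): for every fixed $\beta$, each such stepsize rule fails from almost every initialization.

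Known repairs send $\beta$ to one (Xiao et al., 2023; Lai et al., 2026) or use magnitudes before they are discarded. The second group includes error feedback (Karimireddy et al., 2019), scaled noise (Yu et al., 2026b), and a smoothed polar map (Li and Tsuchiya, 2026). None of these results says whether the original directions are uninformative or merely badly used.

*Do the signs of a fixed-momentum buffer contain enough information to minimize the objective?*

An instance is an objective $f$ with a fixed selection $g(x)\in\partial f(x)$. Fix $\beta\in[0,1)$ and $m_0=0$. At step $t$, a **decoder** chooses any point $x_t$ and receives only the message $s_{t+1}$, where

$$m_{t+1}=\beta m_t+(1-\beta)g(x_t),\qquad s_{t+1}=\operatorname{sign}(m_{t+1})\ \text{ or }\ \operatorname{polar}(m_{t+1}).\tag{1}$$

Here $\operatorname{polar}(U\Sigma V^\top)=UV^\top$ for a compact singular value decomposition. The decoder may be randomized, and it outputs a point $\hat x$ after finitely many steps. Signum and Muon are the decoders $x_{t+1}=x_t-\eta_ts_{t+1}$. The model also contains projection, decoupled weight decay, iterate averaging, random perturbation of queries, and every outer optimizer driven by the messages.

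We use two classes of convex instances, with $R$ known to the decoder.

- **Vectors in $\mathbb R^d$:** $|g_i|\le L_i$ with $\sum_iL_i\le L$, and some minimizer has $\|x\|_\infty\le R$.
- **Matrices in $\mathbb R^{r\times n}$, $r\le n$:** the nuclear norm satisfies $\|g\|_*\le L$, and some minimizer has $\|W\|_{\rm op}\le R$.

**Problem 1 (Decoding floor)** *For sign messages on the first class and polar messages on the second, determine*

$$\mathcal E(\beta):=\inf_{\text{decoders}}\ \sup_{\text{instances}}\ \frac{\mathbb E f(\hat x)-\min f}{LR}.$$

We write $\mathcal E_{\rm sign}$ and $\mathcal E_{\rm polar}$ for the two floors. Returning the origin shows that both are at most one. Table 1 lists the results.

Table 1: Decoding floors by message type and momentum. The constant $C_0$ is absolute.

| Messages | Momentum | Floor | Reference |
|---|---|---|---|
| Signum, $d\ge2$ | any $\beta$ | $\Theta((1-2\beta)_+)$ | Theorem 2 |
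| Lion, $d\ge2$ | any $\beta_1,\beta_2$ | $0$ iff $\min\{\beta_1,\beta_2\}\ge1/2$ | Corollary 5 |
| Muon, $r\ge2$ | $\beta<2/3$ | $\ge(2-3\beta)/4$ | Proposition 7 |
| Muon | $\beta\le1-C_0/r$ | $\ge1/40$ | Theorem 8 |
| Muon | $\beta\ge1-1/(r+1)$ | $0$ | Theorem 9 |

Optimization from weak gradient information has been studied in other models. Ramdas and Singh (2013) and Anikin et al. (2026) use coordinate signs under additional assumptions on the objective. Karabag et al. (2021) and Basu et al. (2025) allow sign queries along arbitrary directions. In (1), the decoder cannot choose what is measured. It controls only which gradients enter the buffer.

## 2. Deterministic Signum

For sign messages, the value $1/2$ found by Parshakova et al. (2026) is the exact boundary for information, although it is not a boundary for stepsize rules.

**Theorem 2 (Signum threshold)** *For every $d\ge2$,*

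$$\tfrac12(1-2\beta)_+\le\mathcal E_{\rm sign}(\beta)\le8(1-2\beta)_+.$$

*For each $\epsilon\in(0,1]$, a deterministic decoder that does not know the $L_i$ achieves*

$$f(\hat x)-\min f\le LR\big(\epsilon+8(1-2\beta)_+\big)$$

*within*

$$S(\epsilon)=O\left(\frac{\log(2/\epsilon)}{(1-\beta)\epsilon^2}\min\{d\log(2/\epsilon),\ \epsilon^{-3}\}\right)$$

*steps.*

For fixed $\beta\ge1/2$ and fixed $d$, this is the rate of the subgradient method up to logarithms. The second term of the minimum gives a polynomial bound with no dependence on dimension.

The decoder revisits old points in an order that loads a chosen mixture of gradients into the buffer. Let $\Sigma_k$ denote the probability simplex in $\mathbb R^k$.

**Lemma 3 (Mixing)** *Let $\beta>0$ and $k\ge2$. Assume that $k=2$ or $\beta\ge1-1/k$. For any points $y_1,\dots,y_k$, weights $\lambda\in\Sigma_k$, and $\ell\ge1$, there is an instance-independent list of $\ell$ queries after which the buffer $m$ satisfies*

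$$\Big\|m-\sum_j\lambda_jg(y_j)\Big\|\le(1-2\beta)_++2\beta^\ell.$$

*This holds after any earlier queries, and for every seminorm with $\sup_x\|g(x)\|\le1$.*

The lemma is an expansion in a noninteger base, an idea due to Rényi (1957). Such expansions underlie the encoders of Daubechies et al. (2006), and the condition for filling a simplex appears in the study of overlapping Sierpiński gaskets (Broomhead et al., 2004).

Mixtures of two gradients let the decoder weigh one against the other. In each coordinate, it cancels opposite gradients and stores the remainders on a stack. The height of the stack determines the next iterate. Appendix A shows that this rule has regret $O(\sqrt T)$ without ever learning the scale of the gradients.

The regret bound also feeds into the online-to-nonconvex conversion of Cutkosky et al. (2023). Write $G_\delta(x)=\operatorname{dist}(0,\operatorname{conv}\bigcup_{y\in B_\infty(x,\delta)}\partial f(y))$ for the Goldstein gap, where $\partial f$ is the Clarke subdifferential.

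**Theorem 4 (Nonconvex objectives)** *Let $f$ be Lipschitz, with $g=\nabla f$ almost everywhere, $|g_i|\le L_i$, and $\sum_iL_i\le L$. Suppose that $f-\inf f\le\Delta$ on $B_\infty(0,\delta)$. For every integer $B\ge1$, a randomized decoder uses at most $B\,S(\epsilon)$ steps and achieves*

$$\mathbb E\,G_\delta(\hat x)\le\frac{\Delta}{\delta B}+L\big(\epsilon+8(1-2\beta)_+\big).$$

For fixed $d$, $L$, $\Delta$, and $\beta\ge1/2$, the complexity is $\tilde O(\delta^{-1}\epsilon^{-3})$.

Lion transmits $\operatorname{sign}(\beta_1m_t+(1-\beta_1)g(x_t))$ and updates its buffer with coefficient $\beta_2$. Each coefficient must pass the same threshold.

**Corollary 5 (Lion threshold)** *For $d\ge2$ and $\beta_1,\beta_2\in[0,1)$, the decoding floor of Lion is zero if and only if $\min\{\beta_1,\beta_2\}\ge1/2$.*

## 3. Deterministic Muon

By Theorem 2, objectives that depend only on the diagonal can be minimized from Muon's messages whenever $\beta\ge1/2$. General objectives require more momentum.

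Call $\lambda\in\Sigma_N$ *reachable* if

$$\lambda=\frac{1-\beta}{1-\beta^t}\sum_{i<t}\beta^ie_{j_i}\tag{2}$$

for some $t\ge1$ and indices $j_i$. Write $A(\lambda)=\sum_j\lambda_jA_j$. Distinct symmetric $q\times q$ matrices $A_1,\dots,A_N$ form a **screen of margin $c>0$** if two conditions hold:

1. Their convex hull contains zero.
2. For every reachable $\lambda$, the spectrum of $A(\lambda)$, with multiplicities, is symmetric about zero and avoids $[-c,c]$.

A screen defines the convex objectives

$$f_P(W)=\max_j\langle A_j,W\rangle+c\,|\operatorname{tr}W-P|.\tag{3}$$

The oracle returns $A_j+c\operatorname{sign}(\operatorname{tr}W-P)I$, where $j$ is the first maximizing index. If $W$ is larger than $q\times q$, we apply (3) to its leading block.

**Lemma 6 (Screens hide the target)** *For every decoder, the messages produced by (3) are traceless and do not depend on $P$. If $q\le r$, then*

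$$\mathcal E_{\rm polar}(\beta)\ge\frac{cq}{\max_j\|A_j\|_*+cq}.$$

The pair $\pm\operatorname{diag}(1,-1)$ is a screen when $\beta<1/2$. This is the mechanism of Parshakova et al. (2026), and it gives the lower bound in Theorem 2. Three noncommuting reflections go further.

**Proposition 7 (Three reflections)** *If $r\ge2$ and $\beta<2/3$, then $\mathcal E_{\rm polar}(\beta)\ge(2-3\beta)/4$.*

For larger $\beta$, we need matrices that sum to zero although every sufficiently sparse mixture of them is far from singular. We build them from two incoherent orthonormal bases, of the kind used in uncertainty principles (Kashin, 1977; Donoho and Huo, 2001). The bases receive conjugate complex coefficients. Their imaginary parts cancel in the full sum, but incoherence prevents this cancellation in sparse sums.

**Theorem 8 (Constant floor for Muon)** *There is an absolute constant $C_0$ such that*

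$$(1-\beta)r\ge C_0\quad\Longrightarrow\quad\mathcal E_{\rm polar}(\beta)\ge\frac1{40}.$$

The linear dependence on $r$ is optimal.

**Theorem 9 (Decoding Muon)** *If $\beta\ge1-1/(r+1)$, then $\mathcal E_{\rm polar}(\beta)=0$. For each $\epsilon\in(0,1]$, a deterministic decoder achieves error $\epsilon LR$ with $(2n/\epsilon)^{O(r^2n)}/(1-\beta)$ nonadaptive queries.*

The necessary window therefore has the order of the smaller matrix dimension, regardless of the larger one. For $2\times n$ matrices, the floor vanishes exactly when $\beta\ge2/3$. The decoder in Theorem 9 is exhaustive and serves only to locate the threshold. Proofs are in Appendices B and D.

**Remark 10** *The lower bounds in Theorem 2, Proposition 7, and Theorem 8 persist if the decoder chooses each $\beta_t\in[0,\beta]$, and they do not depend on the subgradient convention at kinks. They also cover methods that start at zero and move in the span of the messages, even when the coefficients depend on the full gradient history.*

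The last class contains the stepsize rules of Lai et al. (2026). In their example, and in the deterministic example of Yu et al. (2026a), the hidden slope is $O(1-\beta)$ relative to the Lipschitz constant. Theorem 8 makes this ratio an absolute constant, at the cost of larger matrices.

## 4. Constrained and Stochastic Problems

Theorem 2 shows that the deterministic obstruction of Yu et al. (2026a) is a defect of the update rule when $\beta\ge1/2$. Their other two obstructions destroy information at every $\beta$.

In their constrained example, the linear losses with gradients $(1,-a)$ and $(a,-1)$, where $a>1$, produce identical messages. The minimizers lie at opposite ends of the rotated rectangle, so no decoder solves both problems. In their stochastic shield, the noise alone determines each message, wherever the query is placed.

That shield uses adapted noise of size proportional to $(1-\beta)^{-1}$. For Muon on large matrices, neither feature is needed.

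**Corollary 11 (An i.i.d. shield for Muon)** *Let $(1-\beta)r\ge C_0$. There are two convex instances with parameters $L,R$, and additive i.i.d. centered gradient noise of nuclear norm at most $37L$, such that every decoder has expected error at least $LR$ on one of them.*

## 5. What Is Still Open

The threshold is now exact for Signum, Lion, and two-row Muon, and it is known up to a constant factor in the window for general Muon. Our proof takes $C_0=5\cdot10^5$, so Theorem 8 makes no claim about layers of practical width. The lower bounds also concern exact polar factors, since a finite Newton–Schulz iteration can reveal singular values.

**Open Problem 12 (Exact Muon threshold)** *Is $\beta\ge r/(r+1)$ necessary for a zero floor for every $r\ge2$?*

**Open Problem 13 (Efficient decoding)** *Can Muon be decoded in polynomially many steps with a window of order $r$?*

**Open Problem 14 (Fresh samples)** *Does some fixed $\beta<1$ allow Signum to be decoded under unknown bounded i.i.d. noise?*

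## Appendix A. Proofs for the Signum Decoder

**Proof of Lemma 3.** An infinite word $j_0,j_1,\dots$ defines $\mu=(1-\beta)\sum_{i\ge0}\beta^ie_{j_i}\in\Sigma_k$. Querying $y_{j_{\ell-1}},\dots,y_{j_0}$ in this order gives

$$m=(1-\beta)\sum_{i<\ell}\beta^ig(y_{j_i})+\beta^\ell m_{\rm old}.$$

Since $\|m_{\rm old}\|\le1$, the buffer is within $2\beta^\ell$ of $\sum_j\mu_jg(y_j)$. It remains to find a word with $\|\mu-\lambda\|_1\le(1-2\beta)_+$.

Start from $\lambda^0=\lambda$, and let $j_i$ index a largest entry of $\lambda^i$. If this entry is at least $1-\beta$, set

$$\lambda^{i+1}=\big(\lambda^i-(1-\beta)e_{j_i}\big)/\beta\in\Sigma_k.$$

When $\beta\ge1-1/k$, this is always possible and gives $\mu=\lambda$.

When $k=2$, the process may stop at a stage $i$ where the largest entry lies in $[1/2,1-\beta)$. Complete the word with $j_i$ followed by the other letter forever. This replaces that entry by $1-\beta$, so $\|\mu-\lambda\|_1\le\beta^i(1-2\beta)$. □

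**Tests.** The upper bounds in Theorems 2 and 4 are trivial for $\beta=0$, so assume $\beta>0$. Set

$$T=\lceil16/\epsilon^2\rceil,\qquad\kappa=1/\lceil32/\epsilon\rceil,\qquad\theta=(1-2\beta)_++2\kappa,\qquad\ell=\left\lceil\frac{\log(2/\kappa)}{1-\beta}\right\rceil.$$

A *test* takes points $y,y'$ and weights $p,p'\in[0,1]$ with $p+p'>0$. It rounds $p/(p+p')$ to the nearest multiple of $\kappa$, applies Lemma 3, and reads the final message, with $0$ read as $+1$.

Rounding and truncation each contribute at most $\kappa L_i$ in coordinate $i$. The resulting label $\sigma\in\{\pm1\}$ of that coordinate therefore satisfies

$$\sigma\big(p\,g_i(y)+p'g_i(y')\big)\ge-\theta(p+p')L_i.\tag{4}$$

One test labels all coordinates, and its result is stored for reuse.

**The stack rule.** Round $t\in\{1,\dots,T\}$ has a point $y_t$, specified below. Fix a coordinate $i$ and write $a_t=g_i(y_t)/L_i\in[-1,1]$, with $a_t=0$ if $L_i=0$. These numbers are hidden from the decoder.

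The stack holds earlier rounds $s$, each with a label $\sigma_s$ and a remaining weight $w_s\in(0,1]$. All entries have the same label. Its *signed height* is that label times the number of entries. Let $h_t$ be the signed height before round $t$, with $h_1=0$, and define

$$z_t=-\operatorname{clip}_{[-1,1]}\big(h_t/(2\sqrt T)\big).$$

Round $t$ proceeds as follows.

1. Play $z_t$. Test $y_t$ alone to obtain $\sigma_t$, so that $\sigma_ta_t\ge-\theta$. Set $w_t=1$.
2. While $w_t>0$ and there is a top entry $s$ with $\sigma_s=-\sigma_t$, perform a *match*. Find a point $(p,p')$ on the polygonal path $(w_s,0)\to(w_s,w_t)\to(0,w_t)$ such that $|pa_s+p'a_t|\le3\theta$. Subtract $p$ from $w_s$ and $p'$ from $w_t$. Pop $s$ if its weight is zero.
3. If $w_t>0$, push $t$.

To perform a match, label the endpoints of the path by $\sigma_s$ and $\sigma_t$, and bisect using tests. The path has length at most two. After $\lceil\log_2(2/\kappa)\rceil$ tests, we have oppositely labelled points within arclength $\kappa$ of each other.

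The function $\varphi=pa_s+p'a_t$ is $1$-Lipschitz in arclength, and (4) gives $\sigma\varphi\ge-2\theta$ at a point with label $\sigma$. Both final points thus satisfy $|\varphi|\le2\theta+\kappa\le3\theta$.

**Lemma 15 (Stack regret)** *The rule performs at most $T$ matches. For every $u\in[-1,1]$,*

$$\sum_{t=1}^Ta_t(z_t-u)\le2\sqrt T+8\theta T\le T\big(\epsilon+8(1-2\beta)_+\big).$$

**Proof.** Every match exhausts the weight of at least one round. Hence the number of matches plus the final number of entries is at most $T$.

Each round is pushed at most once and popped at most once. It follows that $\sum_t|h_{t+1}-h_t|\le2T$, and therefore

$$\sum_ta_t(z_t-z_{t+1})\le\sqrt T.\tag{5}$$

We split $\sum_ta_t(z_{t+1}-u)$ according to how each unit weight is spent. A match contributes

$$(pa_s+p'a_t)(z_{s+1}-u)+p'a_t(z_{t+1}-z_{s+1}).$$

The first term is at most $6\theta$. When $s$ is on top, the signed height equals $h_{s+1}$. Every later pop or push in round $t$ changes the height by $\sigma_t$. Thus $\sigma_t(z_{t+1}-z_{s+1})\in[-2,0]$, and the second term is at most $2\theta$.

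A surviving entry $s$ at position $j$ from the bottom satisfies

$$z_{s+1}-u=\sigma_s\big(1-j/(2\sqrt T)\big)_+-\sigma_s(1+\sigma_su).$$

Its contribution $w_sa_s(z_{s+1}-u)$ is at most $(1-j/(2\sqrt T))_++2\theta$. Since $\sum_{j\ge1}(1-j/(2\sqrt T))_+\le\sqrt T$, matches and survivors together contribute at most $\sqrt T+8\theta T$. Adding (5) and substituting the parameters proves the lemma. □

**Proof of the upper bound in Theorem 2.** Run one stack per coordinate, collect their plays in $z_t\in[-1,1]^d$, and set $y_t=Rz_t$. Output $\hat x=T^{-1}\sum_ty_t$. Let $x_\star$ be a minimizer with $\|x_\star\|_\infty\le R$. Convexity and Lemma 15 give

$$f(\hat x)-f(x_\star)\le\frac1T\sum_t\langle g(y_t),y_t-x_\star\rangle\le LR\big(\epsilon+8(1-2\beta)_+\big).$$

The stacks request $O(dT\log(2/\kappa))$ tests. After rounding, at most $T^2(1+1/\kappa)$ of them are distinct. Each distinct test takes $\ell$ steps, which gives $S(\epsilon)$. □

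**Proof of Theorem 4.** Start from a uniform random point $\xi\in B_\infty(0,\delta)$. Run $B$ consecutive blocks of $T$ rounds, emptying the stacks between blocks. Within a block that starts at $v_1$, set

$$v_{t+1}=v_t+\frac\delta Tz_t,\qquad y_t=v_t+U_t(v_{t+1}-v_t),$$

where the $U_t$ are independent and uniform on $[0,1]$. The next block starts at $v_{T+1}$.

The plays belong to a finite set, so every segment $[v_t,v_{t+1}]$ is the translate by $\xi$ of one of finitely many fixed segments. By Fubini's theorem, almost surely $g=\nabla f$ at almost every point of each of them. Conditionally on the past,

$$\mathbb E_{U_t}\langle g(y_t),v_{t+1}-v_t\rangle=f(v_{t+1})-f(v_t).$$

Lemma 15 holds pathwise, so we may take the comparator $u=-\operatorname{sign}(\sum_tg(y_t))$. Every $y_t$ lies in $B_\infty(v_1,\delta)$, which implies $\|T^{-1}\sum_tg(y_t)\|_1\ge G_\delta(v_1)$. Consequently,

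$$\mathbb E[f(v_{T+1})-f(v_1)]\le-\delta\,\mathbb EG_\delta(v_1)+\delta L\big(\epsilon+8(1-2\beta)_+\big).$$

Sum over blocks and output the starting point of a uniformly chosen block. □

## Appendix B. Proofs of the Lower Bounds

We use one property of (2):

$$\text{the terms with }i\ge k\text{ have total weight at most }\beta^k.\tag{6}$$

Indeed, that weight is $(\beta^k-\beta^t)/(1-\beta^t)$ if $k\le t$, and zero otherwise.

**Proof of Lemma 6.** After $t$ queries, the buffer equals $(1-\beta^t)(A(\lambda)+c'I)$. Here $|c'|\le c$, and the reachable vector $\lambda$ depends only on the queries. Adding $c'I$ preserves the eigenvectors of $A(\lambda)$ and the signs of its eigenvalues. The message is therefore $\operatorname{polar}(A(\lambda))$, which is traceless. By induction, for fixed decoder randomness, neither the transcript nor the output depends on $P$.

The maximum in (3) is nonnegative because zero lies in the convex hull of the $A_j$. Each $A_j$ is traceless, since $e_j$ is reachable. Hence $f_{\pm qR}$ attains its minimum value zero at $\pm RI$. For every $W$,

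$$f_{qR}(W)+f_{-qR}(W)\ge2cqR.$$

One of the two instances has expected error at least $cqR$. Both admit $L=\max_j\|A_j\|_*+cq$. □

**Proof of the lower bound in Theorem 2.** Let $\beta<1/2$ and $A_{1,2}=\pm\operatorname{diag}(1,-1)$. By (6), reachable weights satisfy $|\lambda_1-\lambda_2|\ge1-2\beta$. This gives a screen for every margin $0<c<1-2\beta$.

Restricted to diagonal matrices, (3) is a vector instance with sign messages and $L_1=L_2=1+c$. The preceding proof gives relative error at least $c/(1+c)\ge c/2$. Let $c\uparrow1-2\beta$. □

**Proof of Proposition 7.** For $j=1,2,3$, put $\phi_j=2\pi j/3$ and

$$A_j=\begin{pmatrix}\cos\phi_j&\sin\phi_j\\ \sin\phi_j&-\cos\phi_j\end{pmatrix}.$$

These matrices sum to zero and have nuclear norm two. The eigenvalues of $A(\lambda)$ are $\pm|\sum_j\lambda_je^{\mathrm i\phi_j}|$. Projecting onto the newest direction and using (6) gives

$$\Big|\sum_j\lambda_je^{\mathrm i\phi_j}\Big|\ge\lambda_{j_0}-\frac{1-\lambda_{j_0}}2\ge1-\frac{3\beta}2.$$

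Apply Lemma 6 and let $c\uparrow1-3\beta/2$. □

**Proof of Theorem 8.** Set $C_0=5\cdot10^5$, $\alpha=1/4000$, $\nu=\lfloor r/4\rfloor$, and $s=\lfloor\alpha\nu\rfloor$.

*Step 1: two incoherent bases.* We claim that some $U\in O(\nu)$ has all its $s\times s$ submatrices of operator norm at most $1/3$.

For Haar-distributed $U$ and fixed unit vectors $x,y$, the spherical cap bound (Ball, 1997) gives $\mathbb P(|x^\top Uy|>1/6)\le2e^{-\nu/72}$. The unit sphere of $\mathbb R^s$ has a $1/4$-net of size at most $9^s$. The norm of an $s\times s$ matrix is at most twice its largest bilinear value on this net. The claim therefore fails with probability at most

$$2\binom\nu s^29^{2s}e^{-\nu/72}\le2(9e/\alpha)^{2\alpha\nu}e^{-\nu/72}\le2e^{-\nu/144}<1.$$

Fix such a $U$, with columns $u_j$.

*Step 2: the matrices.* Let $\omega=(1+\mathrm i)/2$. For $j\le\nu$, define

$$X_j=2\nu\,\omega\,e_je_j^\top-I,\qquad X_{\nu+j}=2\nu\,\bar\omega\,u_ju_j^\top-I.$$

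These $2\nu$ matrices sum to zero because $\omega+\bar\omega=1$. Each has nuclear norm at most $(1+\sqrt2)\nu$.

*Step 3: reachable mixtures are nearly sparse.* Fix a reachable $\lambda$, and call $j$ *heavy* if $2\nu\lambda_j>1/20$. Put $k=\lfloor\alpha\nu/2\rfloor$. Then $(1-\beta)k\ge C_0/32000-2>13$. By (6), the number of heavy indices is at most

$$k+40\nu\beta^k\le\alpha\nu/2+40e^{-13}\nu\le\alpha\nu.$$

Write

$$X(\lambda)=\omega D+\bar\omega D'-I+E.$$

Here $D$ sums the heavy terms $2\nu\lambda_je_je_j^\top$, and $D'$ sums the heavy terms $2\nu\lambda_{\nu+j}u_ju_j^\top$. Both are real symmetric. The remaining terms of each basis have norm at most $|\omega|/20$, so $\|E\|_{\rm op}\le\sqrt2/20<1/14$.

*Step 4: the smallest singular value.* For a unit vector $v\in\mathbb C^\nu$, put

$$a=Dv,\qquad b=D'v,\qquad y=\omega a+\bar\omega b-v.$$

Step 1 gives $|a^*b|\le\|a\|\|b\|/3$. The number $a^*v=v^*Dv$ is real. Taking the imaginary part of $a^*y$ yields

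$$\tfrac12\|a\|^2\le\|a\|\|y\|+\tfrac1{3\sqrt2}\|a\|\|b\|.$$

Hence $\|a\|\le2\|y\|+\|b\|/2$. The same argument for $b^*y$ gives $\|b\|\le2\|y\|+\|a\|/2$. Adding them, we obtain $\|a\|+\|b\|\le8\|y\|$, and thus

$$1=\|v\|\le\|y\|+\frac{\|a\|+\|b\|}{\sqrt2}\le7\|y\|.$$

Together with the bound on $E$, this proves $\sigma_{\min}(X(\lambda))>1/14$.

*Step 5: a real symmetric screen.* Define

$$Z_j=\begin{pmatrix}\operatorname{Re}X_j&-\operatorname{Im}X_j\\ \operatorname{Im}X_j&\operatorname{Re}X_j\end{pmatrix},\qquad A_j=\begin{pmatrix}0&Z_j\\ Z_j^\top&0\end{pmatrix}.$$

The $A_j$ have size $q=4\nu\le r$ and sum to zero. The eigenvalues of $A(\lambda)$ are the singular values of $X(\lambda)$ and their negatives, each repeated twice. We have obtained a screen of margin $1/15$ with $\|A_j\|_*\le(1+\sqrt2)q$. Lemma 6 gives

$$\mathcal E_{\rm polar}(\beta)\ge\frac1{16+15\sqrt2}>\frac1{40}.\qquad\square$$

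**Proof of Remark 10.** Suppose that $\beta_t\le\beta$. Let $\pi$ be the product of the latest $k$ coefficients and $\pi'$ the product of the earlier ones. The earlier gradients have normalized weight $\pi(1-\pi')/(1-\pi\pi')\le\pi\le\beta^k$. Thus (6) holds, and the proofs are unchanged.

For kinks, we use the countability argument of Parshakova et al. (2026) and Lai et al. (2026). Translate (3) by an arbitrarily small random matrix with a density, reducing $|P|$ accordingly. Until a query produces a tie in the maximum, all messages lie in a fixed countable set. For fixed decoder randomness, the possible queries up to that time form a countable set independent of the translation. Almost surely none produces a tie. At the kink of the absolute value, every subgradient preserves $|c'|\le c$.

Finally, all messages are traceless. A method confined to their span has $\operatorname{tr}W=0$, and hence error at least $cqR$. □

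**Proof of Corollary 11.** Use the screen from Theorem 8 and the objectives $c|\operatorname{tr}W\mp qR|$, for which $L=cq=q/15$. Add the noise $A_J$, with a fresh uniform index $J$ at each step. It is centered and has nuclear norm at most $15(1+\sqrt2)L<37L$.

As in Lemma 6, the messages depend only on the sampled indices. The two objective gaps sum to at least $2LR$ at every point, which proves the claim. □

## Appendix C. Proof for Lion

**Proof of Corollary 5.** Lion gives weight $1-\beta_1$ to the newest gradient and weight $\beta_1(1-\beta_2)\beta_2^{i-1}$ to the gradient of age $i\ge1$.

Suppose that both coefficients are at least $1/2$. Run the expansion in Lemma 3 with $k=2$, using $\beta_1$ at stage zero and $\beta_2$ afterwards. It never stops, and its truncation error is at most $2\beta_2^{\ell-1}$. The decoder of Appendix A then applies with $\theta=2\kappa$.

For the converse, consider words in two letters. Let $\Lambda\subset[0,1]$ be the set of normalized total weights that the first letter can receive in a finite word.

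If $\beta_1<1/2$, then $\Lambda$ stays at distance at least $1/2-\beta_1$ from $1/2$.

If $\beta_2<1/2$, gradients of age greater than $k$ have normalized weight at most $\beta_2^k$. Thus $\Lambda$ is covered by finitely many points and $2^{k+1}$ closed intervals of length $2\beta_2^k$. Letting $k\to\infty$ shows that its closure has measure zero.

In either case, some $p\in(0,1)$ has positive distance from $\Lambda$. Take

$$A_1=(1-p)\operatorname{diag}(1,-1),\qquad A_2=-p\operatorname{diag}(1,-1).$$

Their mixture with first weight $\lambda$ is $(\lambda-p)\operatorname{diag}(1,-1)$. The proof of Lemma 6, restricted to diagonal matrices, gives a positive floor for any $0<c<\operatorname{dist}(p,\Lambda)$. □

## Appendix D. Proof for the Muon Decoder

**Proof of Theorem 9.** Rescale so that $L=R=1$. Set

$$K=rn+1,\qquad\eta=\frac{\epsilon}{2K^2},\qquad\gamma=\Big(\frac\epsilon{4Kn}\Big)^2,\qquad\theta=\frac\gamma K,\qquad T=\Big\lceil\frac{4K}{\eta\gamma^2}\Big\rceil.$$

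Let $\mathcal B$ be the closed Frobenius ball of radius $\eta KT$ about zero. Choose an $(\eta K/2)$-net $\mathcal N\subset\mathcal B$ of size at most $(1+4T)^{rn}$.

For every $(r+1)$-tuple in $\mathcal N$ and every weight vector in a $(\theta/2)$-net of $\Sigma_{r+1}$ in $\ell_1$, the decoder applies Lemma 3 with $2\beta^\ell\le\theta/2$. This takes the stated number of queries. Every mixture of at most $r+1$ gradients on $\mathcal N$ is then approximated by the buffer within nuclear norm $\theta$, at a time that does not depend on the instance.

The decoder outputs a point of $\mathcal B$ that is $\epsilon$-optimal for all instances consistent with the messages. We must show that such a point exists. The sets

$$\{W\in\mathcal B:f(W)\le\min f+\epsilon\}$$

are compact and convex in $\mathbb R^{rn}$. By Helly's theorem, they have a common point if every $K$ of them do. Fix consistent instances $(f_a,g_a)$ for $a=1,\dots,K$, and put $\bar g=\sum_ag_a$.

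*Step 1: a candidate point.* For the analysis only, run

$$Y_0=0,\qquad Y_{t+1}=Y_t-\eta\bar g(W_t),\qquad0\le t<T,$$

where $W_t\in\mathcal N$ is nearest to $Y_t$. Since $\|\bar g\|_F\le K$, every $Y_t$ lies in $\mathcal B$. Define

$$\bar W=\frac1T\sum_tW_t\in\mathcal B,\qquad M_a=\frac1T\sum_tg_a(W_t),\qquad M=\sum_aM_a.$$

Telescope $\|Y_t\|_F^2$, using $Y_T=-\eta TM$ and $\|W_t-Y_t\|_F\le\eta K/2$. This gives

$$\frac1T\sum_t\langle\bar g(W_t),W_t\rangle\le-\frac{\eta T}2\|M\|_F^2+\eta K^2.$$

Each $f_a$ has a minimizer of operator norm at most one. Summing the subgradient inequalities at these minimizers yields

$$\sum_a\big(f_a(\bar W)-\min f_a\big)+\frac{\eta T}2\|M\|_F^2\le\frac\epsilon2+\sum_a\|M_a\|_*.\tag{7}$$

The right side is at most $2K$, so $\|M\|_F\le\gamma$.

*Step 2: equal polar factors prevent cancellation.* We show that each $M_a$ is small. Fix a unit vector $v\in\mathbb R^n$ and consider the polytope

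$$Q=\Big\{\mu\in\Sigma_T:\sum_t\mu_t\,\bar g(W_t)v=Mv\Big\}.$$

It contains the uniform weights. It is defined by nonnegativity and $r+1$ linear equations, so each vertex has at most $r+1$ nonzero entries.

Fix a vertex $\mu$ and write $M_a(\mu)=\sum_t\mu_tg_a(W_t)$. At the corresponding query time, the buffers $m_a$ of the $K$ instances satisfy $\|m_a-M_a(\mu)\|_*\le\theta$. By consistency, they have a common polar factor $O$. Each matrix $S_a=O^\top m_a=(m_a^\top m_a)^{1/2}$ satisfies $0\preceq S_a\preceq I$. Therefore

$$\sum_a\|m_av\|^2=\sum_av^\top S_a^2v\le\sum_av^\top S_av=\Big\langle Ov,\sum_am_av\Big\rangle\le\|Mv\|+K\theta\le2\gamma.$$

It follows that $\|M_a(\mu)v\|\le\sqrt{2\gamma}+\theta\le2\sqrt\gamma$ at every vertex of $Q$. By convexity, the same bound holds at the uniform weights, so $\|M_av\|\le2\sqrt\gamma$.

Applying this to the $n$ coordinate vectors gives $\|M_a\|_*\le2n\sqrt\gamma=\epsilon/(2K)$. Substituting in (7), we obtain

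$$\sum_a\big(f_a(\bar W)-\min f_a\big)\le\epsilon.$$

Every summand is nonnegative, so $\bar W$ is $\epsilon$-optimal for all $K$ instances. □
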